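\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\def\mc{\mathcal}
\def\Qb{\overline{\mathbb{Q}}}

\begin{document}
\title{Structural Observability/Controllability of Kronecker Composite Networks: Optimal Design and the Role of Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kronecker product of a factor network and a replica network, each with free, constant link weights. Doostmohammadian and Khan asked how to choose the factor network and the sensors so that the product is observable with the fewest measurements, and gave sufficient conditions. We find the exact optimum for every replica network and every size of the factor network. A factor network attains it for all replica networks if and only if it is strongly connected, aperiodic, and of full structural rank. The proof rests on a necessary and sufficient condition for observability with dedicated sensors, which accounts for the dependence among the composite weights. The condition is valid under a sharp inequality on the periods of the components, in particular whenever one network is self-damped. We also classify the fixed factor networks of full structural rank. If each strongly connected component reaches at least as many parent components as its period, minimum sensor placement has an explicit formula and takes polynomial time. Otherwise it is NP-hard.
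\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{L}{arge} networked systems are often assembled from smaller ones, and it is natural to ask whether their observability and controllability can be read from the pieces. For Cartesian products this is studied in~\cite{cart1,cart2}. Here we treat the Kronecker product $\mc{G}_1\times\mc{G}_2$ of a \textit{factor} network $\mc{G}_1$ with $N$ nodes and a \textit{replica} network $\mc{G}_2$ with $n$ nodes. Its adjacency matrix $A_1\otimes A_2$ governs the error of single time-scale distributed estimators, where $\mc{G}_1$ is the communication network and $\mc{G}_2$ is the plant~\cite{DK}.

The closest earlier work is that of Doostmohammadian and Khan~\cite{DK}, who pose the problem of choosing $\mc{G}_1$ and the sensors so as to minimize the number of measurements. Suppose that $\mc{G}_2$ has structural rank (S-rank) $n-d$ and $q$ parent components, i.e., strongly connected components with no outgoing link. Their Theorems~3 and~4 take $\mc{G}_1$ strongly connected and self-damped. They repeat the same $d$ sensors in each replica to recover the rank, and use $q$ sensors for output-connectivity. The authors note that one sensor can serve both purposes, but do not determine the optimum. This analysis of the product graph is still the one used in recent applications~\cite{traffic1,traffic2}. It applies Lin's test~\cite{lin} to the composite pattern, and so treats the entries of $A_1\otimes A_2$ as independent. They are not, and we give examples that pass Lin's test but are unobservable for all $A_1$ and $A_2$.

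In a second line of work, Hao, Wang, Duan, and Chen~\cite{hao} give a necessary and sufficient eigenvector test for numerically specified factors and an input matrix $B_1\otimes B_2$. It does not give graph conditions or the minimum number of inputs. Graph conditions with dependent weights are known for certain linear parameterizations~\cite{liu}, whereas $A_1\otimes A_2$ is bilinear in its parameters. For a single network, minimum sensor placement is solved in~\cite{pequito}.

We strengthen the results of~\cite{DK} in three ways.

First, we give a necessary and sufficient condition for a set of dedicated sensors to observe the product, together with the minimum size of such a set (Theorems~\ref{thm_crit} and~\ref{thm_count}). The only assumption is an inequality on the periods of the components, whose bound cannot be raised (Proposition~\ref{prop_sharp}). The condition is purely graph-theoretic when one network is full S-rank. Otherwise it includes one rank test.

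Second, we solve the design problem of~\cite{DK} for every $\mc{G}_2$ and $N$, and identify the factor networks that are optimal for all $\mc{G}_2$ (Theorem~\ref{thm_design}). The optimum can be $N$ where repeating the rank-recovering sensors in all replicas costs $2N-1$.

Third, among full S-rank factor networks we find exactly those for which our condition is valid for every $\mc{G}_2$. For these, minimum sensor placement takes polynomial time. For each of the others it is NP-hard (Theorem~\ref{thm_dich}).

Section~\ref{sec_prob} fixes the model and recalls the combinatorial tools. Section~\ref{sec_modes} describes the generic eigenvectors, and Section~\ref{sec_main} contains the main theorems. Sections~\ref{sec_app} and~\ref{sec_ex} give an application and examples, and Section~\ref{sec_con} lists what remains open.

\section{Preliminaries and Problem Formulation}\label{sec_prob}

\subsection{Problem Statement}
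A network $\mc{G}=(\mc{V},\mc{E})$ is a digraph in which self-links are allowed. In its adjacency matrix $A$, the entry $A_{ji}$ is a free weight if $i\to j$ is a link and is zero otherwise. The weights of $\mc{G}_1=(\mc{V}_1,\mc{E}_1)$ and $\mc{G}_2=(\mc{V}_2,\mc{E}_2)$ are constant in time and independent of one another. The composite system is
\begin{equation}\nonumber
x(k+1)=(A_1\otimes A_2)x(k),\qquad y(k)=H_Cx(k).
\end{equation}

\begin{prob}[\cite{DK}]\label{prob}
Given $\mc{G}_2$ and $N$, choose $\mc{G}_1$ and $H_C$ so that $(A_1\otimes A_2,H_C)$ is observable for almost all weights and the number $|H_C|_0$ of non-zero entries is smallest.
\end{prob}

Replacing $H_C$ by one dedicated sensor for each of its non-zero columns preserves observability and does not increase $|H_C|_0$. We therefore identify $H_C$ with a set $S\subseteq\mc{V}_1\times\mc{V}_2$ of separately measured nodes, and write $S_i=\{j:(i,j)\in S\}$ for the sensors in replica $i$. We call $S$ \textit{observing} if the system is observable for almost all weights. The least size of an observing set is denoted by $\kappa(\mc{G}_1,\mc{G}_2)$. Reversing all links turns every result below into its controllability version.

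The minors of the observability matrix are integer polynomials in the weights. Hence $S$ is observing as soon as one choice of weights is observable, and in that case every algebraically independent choice is observable. We thus \textit{fix positive weights that are algebraically independent over $\mathbb{Q}$}, and regard them as indeterminates when convenient.

For $L\subseteq\mc{E}_1\sqcup\mc{E}_2$, let $K(L)\subset\mathbb{C}$ be the algebraic closure of the field generated by the weights in $L$. The remaining weights are algebraically independent over $K(L)$. In particular, $K(\mc{E}_1)\cap K(\mc{E}_2)$ is the field $\Qb$ of algebraic numbers.

\subsection{Some Useful Lemmas and Definitions}
\begin{defn}
A strongly connected component (SCC) is a \textit{parent} if no link leaves it, and is \textit{cyclic} if it contains a cycle (a self-link counts). A non-cyclic parent is a node without outgoing links, called a \textit{sink}. The \textit{period} $p(C)$ of a cyclic SCC $C$ is the greatest common divisor of its cycle lengths. We call $C$ \textit{aperiodic} if $p(C)=1$ and \textit{periodic} otherwise. The set of nodes reachable from $C$, including $C$, is $R(C)$. A network is \textit{self-damped} if each node has a self-link.
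\end{defn}

Let $\Gamma(F)$ be the set of out-neighbors of a node set $F$. A node set is \textit{matchable} if its nodes can be assigned distinct out-neighbors. The S-rank of a network is the generic rank of $A$. The next lemma is classical; see~\cite{murota,schrijver}.

\begin{lem}\label{lem_hall}
The columns of $A$ indexed by $X$ are independent if and only if $X$ is matchable. In general, $|X|$ minus their rank equals $\max_{F\subseteq X}(|F|-|\Gamma(F)|)$. A network is full S-rank exactly when disjoint cycles cover its nodes, and then all its SCCs are cyclic.
\end{lem}

We also need a standard consequence of Rado's theorem.

\begin{lem}\label{lem_rado}
Let $M$ be a matrix with column set $E$, and let $\delta(X)$ be $|X|$ minus the rank of the columns in $X$. Let $B_1,\dots,B_q\subseteq E$ be disjoint and non-empty, and put $B_J=\bigcup_{b\in J}B_b$. The least size of a set $S$ that meets every $B_b$ and has $\delta(E\setminus S)=0$ is
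\begin{equation}\label{eq_rado}
\max_{J\subseteq\{1,\dots,q\}}\big(|J|+\delta(E\setminus B_J)\big).
\end{equation}
Given a rank oracle, such a set can be found in polynomial time.
\end{lem}
\begin{proof}
Any such $S$ has at least $|J|$ elements in $B_J$ and at least $\delta(E\setminus B_J)$ outside it.

Conversely, the projection of $\ker M$ to the coordinates $X$ has dimension $\rho(X)=\delta(E)-\delta(E\setminus X)$. This is the rank function of a matroid whose spanning sets are the sets $S$ with $\delta(E\setminus S)=0$. By the defect form of Rado's theorem~\cite{schrijver}, the largest independent set consisting of representatives of distinct $B_b$ has size $\tau=\min_J(q-|J|+\rho(B_J))$. Matroid intersection finds it. Extend it to a basis and add an element from each $B_b$ still missed. The result has at most $\delta(E)+q-\tau$ elements, and this number equals~\eqref{eq_rado}.
\end{proof}

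\section{Generic Modes of the Constituent and Composite Networks}\label{sec_modes}
We start with one network. The irreducibility and simplicity facts in the next proof are classical in structured systems theory; see~\cite{hosoe,murota}. We give the argument in full because we also need the ratios of eigenvalues. A non-zero eigenvalue \textit{belongs} to an SCC $C$ if it is an eigenvalue of the diagonal block $A_C$.

\begin{lem}\label{lem_spec}
For any network, the following hold.

(a) Each cyclic SCC has a non-zero eigenvalue, and all non-zero eigenvalues of $A$ are simple.

(b) Let $\lambda\ne0$ belong to $C$ and let $\omega\in\Qb\setminus\{0\}$. Then $\omega\lambda$ is an eigenvalue of $A$ if and only if $\omega^{p(C)}=1$, and in that case it belongs to $C$.

(c) The eigenvector $v$ of such a $\lambda$ has support exactly $R(C)$.
\end{lem}
\begin{proof}
For a cyclic SCC $C$, write $\det(zI-A_C)=z^mf_C$ with $z\nmid f_C$. The terms of $f_C$ correspond to the families of disjoint cycles in $C$. It is homogeneous in $z$ and the weights, and is monic of some degree $e\ge1$ in $z$. Let $a^\gamma$ be the product of the weights on a cycle $\gamma$ in $C$. Setting all other weights to zero turns $f_C$ into
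\begin{equation}\label{eq_cycle}
z^{e-|\gamma|}\big(z^{|\gamma|}-a^\gamma\big).
\end{equation}

Suppose that $f_C=f_1f_2$ with non-constant polynomials over $\Qb$. The weights leaving a given node lie in one column, so $f_C$ has total degree one in them. They therefore occur in just one factor, and we color the node by that factor. The binomial in~\eqref{eq_cycle} is irreducible, so all weights of $\gamma$ occur in the same factor. Every link of $C$ lies on a cycle, so all nodes of $C$ have one color. The other factor is then a homogeneous polynomial in $z$ alone, contrary to $z\nmid f_C$. By Gauss's lemma, $f_C$ is irreducible in $z$ over the field generated by $\Qb$ and the weights. In particular, its roots are distinct, and they are non-zero.

Now let $f_C(\lambda)=f_{C'}(\omega\lambda)=0$. Irreducibility gives $f_{C'}(\omega z)=\omega^ef_C(z)$. Both sides involve the same weights, so $C'=C$. Taking $\omega=1$ proves (a). By~\eqref{eq_cycle}, $\omega^{|\gamma|}=1$ for each cycle $\gamma$ of $C$, so $\omega^{p(C)}=1$. Conversely, all exponents of $z$ in $f_C$ are congruent to $e$ modulo $p(C)$. This proves (b).

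The vectors supported on $R(C)$ form an invariant subspace on which $\lambda$ is an eigenvalue. By simplicity, $v$ lies in it. Given $i\in R(C)$, take a cycle $\gamma$ in $C$ and a shortest path from $\gamma$ to $i$, starting at a node $c$ (possibly $c=i$). The columns of $\operatorname{adj}(\lambda I-A)$ are multiples of $v$. So if $v_i=0$, then $f_C$ divides $h=[\operatorname{adj}(zI-A)]_{ic}$ as a polynomial in $z$ and the weights.

Set the weights on $\gamma$ and on the path to one, and all others to zero. There is now a single path from $c$ to $i$, and deleting its nodes leaves no cycle. Hence $h$ becomes a power of $z$. But by~\eqref{eq_cycle}, $f_C$ now vanishes at $z=1$. This contradiction proves (c).
\end{proof}

From now on, the eigenvectors belonging to $C$ are normalized to equal $1$ at a fixed node of $C$. By simplicity, their entries are algebraic over the weights of their own network. The next lemma is the key step. It will show that a sensor in a new aperiodic parent gives new information on the modes upstream.

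\begin{lem}\label{lem_parent}
Let $\lambda_0,\dots,\lambda_{g-1}$ be distinct non-zero eigenvalues belonging to $C$, with eigenvectors $v^0,\dots,v^{g-1}$. Let $P\ne C$ be an aperiodic parent SCC in $R(C)$. Put $K_P=K(L)$, where $L$ consists of all links of the two networks that do not end in $P$. Then:

(a) $\lambda_t\in K_P$ and $v^t_k\in K_P$ for all $t$ and all $k\notin P$;

(b) for each $i\in P$, the numbers $v^0_i,\dots,v^{g-1}_i$ are linearly independent over $K_P$.
\end{lem}
\begin{proof}
No link leaves $P$, so the restriction of $v^t$ to $\mc{V}\setminus P$ is a normalized eigenvector of the corresponding principal submatrix. That submatrix has entries in $K_P$ and has $\lambda_t$ as a simple eigenvalue. This gives (a).

By Lemma~\ref{lem_spec}(a), $\lambda_t$ is not an eigenvalue of $A_P$. Hence
\begin{equation}\nonumber
v^t_i=\sum_{m\in P,\;k\notin P}\big[(\lambda_tI-A_P)^{-1}\big]_{im}A_{mk}v^t_k .
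\end{equation}
Suppose that $\sum_tc_tv^t_i=0$ with $c_t\in K_P$. The weights of the links ending in $P$ are algebraically independent over $K_P$, so this is an identity of rational functions in them. Choose a link $k\to m$ with $k\in R(C)\setminus P$ and $m\in P$. Take the coefficient of $A_{mk}$ and expand it as a power series in the entries of $A_P$. The part of degree $\ell$ gives
\begin{equation}\nonumber
\Big(\sum_tc_tv^t_k\lambda_t^{-\ell-1}\Big)\,[A_P^\ell]_{im}=0 .
\end{equation}
Since $P$ is strongly connected and aperiodic, it has walks from $m$ to $i$ of every large length. Thus $[A_P^\ell]_{im}\ne0$, and the sum vanishes, for $g$ consecutive values of $\ell$. The Vandermonde determinant gives $c_tv^t_k=0$ for all $t$. Finally, $v^t_k\neq0$ by Lemma~\ref{lem_spec}(c).
\end{proof}

We now pass to the product. The next lemma determines the generic eigenvalue coincidences, which the test of~\cite{hao} leaves to be checked numerically. It is a spectral counterpart of McAndrew's theorem~\cite{mcandrew} that the product of cyclic SCCs $C$ and $D$ has $\gcd(p(C),p(D))$ components.

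\begin{lem}\label{lem_pbh}
Let $\lambda\neq0$ belong to the SCC $C$ of $\mc{G}_1$, and $\mu\ne0$ to the SCC $D$ of $\mc{G}_2$. Put $g=\gcd(p(C),p(D))$ and let $\omega$ be a primitive $g$th root of unity. Let $v^t$ and $w^t$ be the eigenvectors of $A_1$ and $A_2$ for $\omega^t\lambda$ and $\omega^{-t}\mu$. Then the vectors $v^t\otimes w^t$, $0\le t<g$, form a basis of the eigenspace of $A_1\otimes A_2$ for $\lambda\mu$.

Hence $S$ is observing if and only if the columns of $A_1\otimes A_2$ outside $S$ are independent and, for all such $\lambda,\mu$, the matrix
\begin{equation}\label{eq_Z}
Z=\big[v^t_iw^t_j\big]_{(i,j)\in S,\;0\le t<g}
\end{equation}
has rank $g$. Moreover:

(a) $Z$ has rank $g$ only if $S$ contains at least $g$ nodes of $R(C)\times R(D)$, and for $g=1$ one such node suffices;

(b) $Z$ has rank $g$ if $S$ contains $\{i\}\times\mc{V}_2$ for some $i\in R(C)$, or $\mc{V}_1\times\{j\}$ for some $j\in R(D)$.
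\end{lem}
\begin{proof}
By Lemma~\ref{lem_spec}(a), each of $A_1,A_2$ is similar to the direct sum of a nilpotent matrix and an invertible diagonal matrix. So the eigenspace has a basis of products of eigenvectors, one for each pair of eigenvalues with $\lambda'\mu'=\lambda\mu$. For such a pair,
\begin{equation}\nonumber
\lambda'/\lambda=\mu/\mu'\in K(\mc{E}_1)\cap K(\mc{E}_2)=\Qb .
\end{equation}
By Lemma~\ref{lem_spec}(b), the possible ratios are exactly the $g$th roots of unity.

The criterion is now the Popov--Belevitch--Hautus (PBH) test, which asks that no eigenvector vanish on $S$. Part (a) follows from Lemma~\ref{lem_spec}(c). For (b), the columns of $Z$ restricted to $\{i\}\times\mc{V}_2$ are non-zero multiples of the independent vectors $w^t$. The other case is symmetric.
\end{proof}

\section{Main Results}\label{sec_main}
Common periods create repeated eigenvalues, and parent SCCs help to separate them. The following definition compares the two effects.

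\begin{defn}\label{def_nonres}
For a cyclic SCC $C$, put $\pi(C)=\infty$ if $R(C)$ contains a sink. Otherwise, let $\pi(C)$ be the number of aperiodic parent SCCs in $R(C)$, plus one if $R(C)$ contains a periodic parent SCC. The pair $(\mc{G}_1,\mc{G}_2)$ is \textit{non-resonant} if
\begin{equation}\label{eq_nonres}
\gcd\big(p(C),p(D)\big)\le\pi(C)+\pi(D)-1
\end{equation}
for all cyclic SCCs $C$ of $\mc{G}_1$ and $D$ of $\mc{G}_2$.
\end{defn}

Since $\pi\ge1$, coprime periods always satisfy~\eqref{eq_nonres}. In particular, a self-damped network forms a non-resonant pair with every network.

\begin{thm}\label{thm_crit}
Let $(\mc{G}_1,\mc{G}_2)$ be non-resonant. A set $S$ is observing if and only if

(i) $S$ meets $P\times Q$ for every parent SCC $P$ of $\mc{G}_1$ and every parent SCC $Q$ of $\mc{G}_2$, and

(ii) the columns of $A_1\otimes A_2$ outside $S$ are independent.

\noindent For any pair in which $\mc{G}_1$ is full S-rank, (ii) is equivalent to

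(ii$'$) $\mc{V}_2\setminus S_i$ is matchable in $\mc{G}_2$ for every $i\in\mc{V}_1$.
\end{thm}
\begin{proof}
\textbf{Necessity}: No link leaves $P\times Q$, so this set supports an eigenvector. The PBH test gives (i), and at the eigenvalue zero it gives (ii). This part does not use~\eqref{eq_nonres}.

\textbf{Sufficiency}: We show that each matrix $Z$ in~\eqref{eq_Z} has rank $g$. If $R(C)$ contains a sink $i$, the columns of $A_1\otimes A_2$ indexed by $\{i\}\times\mc{V}_2$ are zero. By (ii) these nodes are in $S$, and Lemma~\ref{lem_pbh}(b) applies. The same holds for $D$.

Otherwise, put $\alpha=\pi(C)$ and $\beta=\pi(D)$. Choose distinct parent SCCs $P_1,\dots,P_\alpha$ in $R(C)$ and $Q_1,\dots,Q_\beta$ in $R(D)$, all aperiodic except possibly $P_1$ and $Q_1$. If $\alpha\ge2$, then $C$ is not a parent, so $P_a\ne C$ for all $a$. Likewise $Q_b\neq D$ if $\beta\ge2$. By (i), we may pick one row of $Z$ from each of the $\alpha+\beta-1$ sets
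\begin{gather}\nonumber
P_1\times Q_1,\ P_2\times Q_1,\ \dots,\ P_\alpha\times Q_1,\\ \nonumber
P_1\times Q_2,\ \dots,\ P_1\times Q_\beta,
\end{gather}
in this order. The first row is non-zero by Lemma~\ref{lem_spec}(c). We claim that each later row raises the rank, unless the rank is already $g$.

Consider the row $(i,j)\in P_a\times Q_1$ with $a\ge2$. By Lemma~\ref{lem_parent}(a), all earlier rows have entries in $K_{P_a}$. If their rank is less than $g$, they annihilate a non-zero vector $c\in K_{P_a}^g$. The new row applied to $c$ gives
\begin{equation}\nonumber
\sum_t\big(c_tw^t_j\big)v^t_i .
\end{equation}
The coefficients $c_tw^t_j$ lie in $K_{P_a}$. They are not all zero, because $j\in R(D)$. By Lemma~\ref{lem_parent}(b) the sum is non-zero, so the new row is outside the span of the earlier ones. For a row in $P_1\times Q_b$ with $b\ge2$, all earlier rows have their second index outside $Q_b$, and the same argument applies over $K_{Q_b}$. Thus $Z$ has rank at least $\min(g,\alpha+\beta-1)$, which is $g$ by~\eqref{eq_nonres}.

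Finally, if $A_1$ is invertible, then $A_1\otimes A_2$ and $I_N\otimes A_2$ have the same kernel. Lemma~\ref{lem_hall} then shows that (ii) and (ii$'$) agree.
\end{proof}

The bound in~\eqref{eq_nonres} cannot be raised for any finite values of $\pi(C)$ and $\pi(D)$. Let $\mc{L}(g,\alpha)$ consist of a directed $g$-cycle and $\alpha$ further nodes, each with a self-link and a link from one fixed node of the cycle. This network is full S-rank, and its cycle has $\pi=\alpha$.

\begin{prop}\label{prop_sharp}
Let $\alpha,\beta\ge1$ and $g\ge\alpha+\beta$. In $\mc{L}(g,\alpha)\times\mc{L}(g,\beta)$, the set $S$ of all $\alpha\beta$ pairs of parent nodes satisfies (i) and (ii), but is not observing.
\end{prop}
\begin{proof}
Condition (i) is clear, and (ii) holds because $A_1\otimes A_2$ is invertible. Let $C,D$ be the two $g$-cycles, and normalize the eigenvectors at the fixed nodes. Let $\sigma_a$ and $\tau_b$ be the weights of the self-links. Up to a scalar, row $(a,b)$ of $Z$ is the function
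\begin{equation}\nonumber
\zeta\mapsto\frac{1}{(\zeta\lambda-\sigma_a)(\zeta^{-1}\mu-\tau_b)}
\end{equation}
on the $g$th roots of unity. Put $\xi_a=\sigma_a/\lambda$ and $\eta_b=\mu/\tau_b$, which differ by algebraic independence. The row is then a multiple of $\zeta/(\zeta-\xi_a)-\zeta/(\zeta-\eta_b)$. Differences of $\alpha+\beta$ vectors span at most $\alpha+\beta-1<g$ dimensions, so Lemma~\ref{lem_pbh} applies.
\end{proof}

We next count sensors. Let $d=n-\mbox{S-rank}(A_2)$, and let $q(F)$ be the number of parent SCCs of $\mc{G}_2$ disjoint from $F$. For $k\ge1$, define
\begin{equation}\label{eq_Phi}
\Phi(k)=\max_{F\subseteq\mc{V}_2}\Big(k\big(|F|-|\Gamma(F)|\big)+q(F)\Big).
\end{equation}

\begin{thm}\label{thm_count}
Let $(\mc{G}_1,\mc{G}_2)$ be non-resonant. Then $\kappa(\mc{G}_1,\mc{G}_2)$ is given by~\eqref{eq_rado}, with $M=A_1\otimes A_2$ and with the products $P\times Q$ of parent SCCs as the sets $B_b$. A minimum observing set can be found in randomized polynomial time.

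If, in addition, $\mc{G}_1$ is full S-rank with parent SCCs $P_1,\dots,P_r$, then
\begin{equation}\label{eq_kappa}
\kappa(\mc{G}_1,\mc{G}_2)=\Big(N-\sum_{a=1}^r|P_a|\Big)d+\sum_{a=1}^r\Phi(|P_a|),
\end{equation}
and a minimum observing set can be found in deterministic polynomial time.
\end{thm}
\begin{proof}
The first formula follows from Theorem~\ref{thm_crit} and Lemma~\ref{lem_rado}. The matrix $M$ has at most $4^{Nn}$ minors, each of degree at most $2Nn$. Draw the weights uniformly from $\{1,\dots,8Nn4^{Nn}\}$. By the Schwartz--Zippel lemma~\cite{schwartz}, all non-zero minors stay non-zero with probability at least $3/4$. These integers have polynomial length, so Gaussian elimination supplies the rank oracle.

Now let $\mc{G}_1$ be full S-rank. Conditions (i) and (ii$'$) split into separate requirements, one for each $P_a$ and one for each remaining node of $\mc{G}_1$. A remaining node needs exactly $d$ sensors in its replica. For $P_a$, apply Lemma~\ref{lem_rado} to $I_k\otimes A_2$, where $k=|P_a|$, and to the sets $P_a\times Q$. By Lemma~\ref{lem_hall}, the minimum is the largest value of $|J|+k(|F|-|\Gamma(F)|)$, where $J$ is a family of parent SCCs of $\mc{G}_2$ and $F$ avoids them. Maximizing over $J$ first gives $\Phi(k)$. Here the rank oracle is bipartite matching.
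\end{proof}

We can now solve Problem~\ref{prob}. The next theorem places no assumption on $\mc{G}_2$, and the minimum is over all factor networks, resonant or not.

\begin{thm}\label{thm_design}
For every $\mc{G}_2$ and $N\ge1$, the optimum of Problem~\ref{prob} is $\Phi(N)$, and an optimal design can be computed in time polynomial in $N$ and $n$. The optimum is unchanged if all links of the composite network are given independent weights.

A network $\mc{G}_1$ on $N$ nodes satisfies $\kappa(\mc{G}_1,\mc{G}_2)=\Phi(N)$ for every $\mc{G}_2$ if and only if it is strongly connected, aperiodic, and full S-rank.
\end{thm}
\begin{proof}
\textbf{Lower bound}: Take any $\mc{G}_1$, any weights on the links of the product, and any $F\subseteq\mc{V}_2$. The columns indexed by $\mc{V}_1\times F$ are supported on $\mc{V}_1\times\Gamma(F)$. Since the unmeasured columns must be independent, $\mc{V}_1\times F$ contains at least $N(|F|-|\Gamma(F)|)$ sensors. For each parent SCC $Q$ disjoint from $F$, no link leaves $\mc{V}_1\times Q$, so this set contains a further sensor. Hence $|S|\ge\Phi(N)$ in both models.

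\textbf{Sufficiency}: A strongly connected, aperiodic, full S-rank $\mc{G}_1$ is non-resonant with every $\mc{G}_2$, and~\eqref{eq_kappa} gives $\kappa=\Phi(N)$. A directed $N$-cycle with a self-link at one node is such a network, and Theorem~\ref{thm_count} finds the sensors. Kronecker weights are one particular choice of weights on the product, so the same design works with independent weights.

\textbf{Necessity}: Suppose that $\mc{G}_1$ attains $\Phi(N)$ for every $\mc{G}_2$. For a strongly connected, full S-rank $\mc{G}_2$, \eqref{eq_Phi} gives $\Phi(N)=1$. If $A_1$ is singular, take such a $\mc{G}_2$ with two nodes. Then $\dim\ker(A_1\otimes A_2)\ge2$, so one sensor is not enough. If an SCC of $\mc{G}_1$ has period $p\ge2$, take for $\mc{G}_2$ the directed $p$-cycle. Then Lemma~\ref{lem_pbh}(a) requires $p$ sensors. So $\mc{G}_1$ is full S-rank, all its SCCs are aperiodic, and~\eqref{eq_kappa} applies.

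Finally, let $\mc{G}_2$ be the \textit{star} in which a center without a self-link points to $N$ leaves with self-links. Here $d=1$. In~\eqref{eq_Phi}, a set $F$ containing the center has value $k(1-q(F))+q(F)\le k$, with equality for $F=\mc{V}_2$. Any other $F$ has value $q(F)\le N$, with equality for $F=\emptyset$. Thus $\Phi(k)=\max(k,N)$, and~\eqref{eq_kappa} reads $\kappa=N-\sum_a|P_a|+rN$. This equals $N$ only if $r=1$ and $P_1=\mc{V}_1$.
\end{proof}

In practice the factor network may be prescribed. Our last theorem covers every such network of full S-rank. Covering reductions were used for minimal controllability of numerical matrices by Olshevsky~\cite{olshevsky}. Here the weights are generic, and the hardness comes from the periods.

\begin{thm}\label{thm_dich}
Fix a full S-rank network $\mc{G}_1$.

(a) Suppose that $R(C)$ contains at least $p(C)$ parent SCCs for each SCC $C$ of $\mc{G}_1$. Then, for every $\mc{G}_2$, conditions (i) and (ii$'$) characterize the observing sets, \eqref{eq_kappa} holds, and a minimum observing set can be found in polynomial time.

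(b) Otherwise, (i) and (ii$'$) are not sufficient for some full S-rank $\mc{G}_2$, and computing $\kappa(\mc{G}_1,\mc{G}_2)$ for an arbitrary input $\mc{G}_2$ is NP-hard.
\end{thm}
\begin{proof}
(a) A parent SCC reaches only itself, so all parent SCCs of $\mc{G}_1$ are aperiodic. Hence $\pi(C)\ge p(C)$ for all $C$, and $\mc{G}_1$ is non-resonant with every $\mc{G}_2$. Theorems~\ref{thm_crit} and~\ref{thm_count} apply.

(b) Fix an SCC $C$ that reaches fewer than $p=p(C)$ parent SCCs. Let $r$ be the total number of parent SCCs of $\mc{G}_1$. For the first claim, take $\mc{G}_2=\mc{L}(p,1)$ with parent node $o$, and put one sensor in each set $P\times\{o\}$. Then (i) and (ii$'$) hold. But $R(C)\times\mc{V}_2$ contains fewer than $p$ sensors, so $S$ is not observing by Lemma~\ref{lem_pbh}(a).

For hardness we use the following fact~\cite{bglr,dinur}. For each constant $N$, given a family $\mc{T}$ of sets covering a finite set $U$ and an integer $k\le|\mc{T}|$, it is NP-hard to distinguish the case that $k$ of the sets cover $U$ from the case that every cover has more than $Nk$ sets. From such an instance, build $\mc{G}_2$ out of the following parts:
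\begin{itemize}
\item a node $o$ with a self-link;
\item for each $T\in\mc{T}$, nodes $u_T,u'_T$ with links $u_T\to u_T$, $u_T\to u'_T$, $u'_T\to u_T$, and $u_T\to o$;
\item for each $e\in U$, a directed $p$-cycle $D_e$, with links from one of its nodes to every $u_T$ with $e\in T$;
\item nodes $y_1,\dots,y_k$, each with links to all $u_T$.
\end{itemize}
The cyclic SCCs are the $D_e$ and the aperiodic components $\{o\}$ and $\{u_T,u'_T\}$. The only parent is $\{o\}$. We show that a cover by $k$ sets gives $\kappa\le Nk+r$, and that $\kappa\le Nk+r$ gives a cover by at most $Nk$ sets. This proves the claim.

\textbf{From a cover to sensors}: Let $\mc{T}'$ be a cover with exactly $k$ sets. Measure $\mc{V}_1\times\{u'_T\}$ for each $T\in\mc{T}'$, and one node in each $P\times\{o\}$. This uses $Nk+r$ sensors.

To check (ii$'$), match the nodes $y_1,\dots,y_k$ to the nodes $u_T$ with $T\in\mc{T}'$, and match $u'_T$ to $u_T$ for $T\notin\mc{T}'$. Match each $u_T$ to $u'_T$, the node $o$ to itself, and each node of $D_e$ to its successor.

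It remains to check the matrices $Z$, for all pairs of SCCs. If the SCC of $\mc{G}_2$ is aperiodic, then $g=1$, and a sensor in some $P\times\{o\}$ suffices by Lemma~\ref{lem_pbh}(a). If it is $D_e$, choose $T\in\mc{T}'$ containing $e$. Then $u'_T\in R(D_e)$, and Lemma~\ref{lem_pbh}(b) applies. So the set is observing.

\textbf{From sensors to a cover}: Let $S$ be observing with $|S|\le Nk+r$. Conditions (i) and (ii$'$) hold, since their necessity does not use~\eqref{eq_nonres}. Let $F$ consist of $y_1,\dots,y_k$ and all $u'_T$. Then $|F|-|\Gamma(F)|=k$, so each $S_i$ has at least $k$ nodes in $F$. Each $P\times\{o\}$ also contains a sensor. These sensors exhaust the budget. Thus $S$ consists of $Nk$ nodes of $\mc{V}_1\times F$ and exactly one node in each $P\times\{o\}$.

For each $e\in U$, Lemma~\ref{lem_pbh}(a) requires $p$ sensors in $R(C)\times R(D_e)$. Fewer than $p$ lie in $R(C)\times\{o\}$. So one has its second index in $F\cap R(D_e)$, and is of the form $(i,u'_T)$ with $e\in T$. Hence the sets $T$ for which $u'_T$ is measured in some replica cover $U$, and there are at most $Nk$ of them.
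\end{proof}

\section{Application in Distributed Estimation}\label{sec_app}
In the estimator discussed in~\cite{DK}, agents fuse their predictions of a plant $A$ with weights $W$, and \textit{distributed observability} means observability of $(W\otimes A,D_H)$. Suppose that each measurement reads a single state, and let $S_i$ be the set of states whose measurements agent $i$ takes or receives. Then $D_H$ is diagonal with support $S$. Fusion weights are usually row-stochastic, which is not a generic choice. Our condition survives this constraint.

\begin{cor}\label{cor_est}
Let $\mc{G}_1$ be strongly connected, aperiodic, and full S-rank. Suppose that every $\mc{V}_2\setminus S_i$ is matchable and that $\bigcup_iS_i$ meets every parent SCC of $\mc{G}_2$. Then $(W\otimes A,D_H)$ is observable for almost all pairs of a row-stochastic $W$ on $\mc{G}_1$ and a matrix $A$ on $\mc{G}_2$. If either condition on the sets $S_i$ fails, it is observable for no weights.
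\end{cor}
\begin{proof}
By Theorem~\ref{thm_crit}, the two conditions say that $S$ is observing. This gives the last statement. If they hold, let $\varrho$ be the Perron root of $A_1$, and let $\Delta$ be the diagonal matrix of its positive eigenvector. Then $W=\varrho^{-1}\Delta^{-1}A_1\Delta$ is row-stochastic. Scaling and diagonal similarity preserve the supports of eigenvectors, so $(W\otimes A_2,D_H)$ is observable. Hence some maximal minor of the observability matrix is a non-zero polynomial on the affine space of pairs $(W,A)$ with these patterns and $W\mathbf{1}=\mathbf{1}$. Its zero set there has measure zero.
\end{proof}

Thus $\Phi(N)$ is the least number of agent--measurement pairs that gives distributed observability. For $N\ge2$ it is attained with $N+1$ non-zero fusion weights, while a strongly connected self-damped network has at least $2N$. We do not address the design of the estimator gain.

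\section{Illustrative Examples}\label{sec_ex}
\textit{Different sensors in different replicas:} Let $\mc{G}_1$ be strongly connected and self-damped, and let $\mc{G}_2$ be the star with $N$ leaves from the proof of Theorem~\ref{thm_design}. Repeating one rank-recovering sensor in all replicas, as in~\cite{DK}, covers at most one leaf. At least $N-1$ more sensors are then needed, for a total of at least $2N-1$. By Theorem~\ref{thm_crit}, it suffices to measure leaf $i$ in replica $i$, which uses $N$ sensors.

\textit{Failure of Lin's test:} Let $\mc{G}_1$ have two nodes and all four links, and let $\mc{G}_2$ have the links $y\to o$ and $o\to o$. Take $S=\{(1,y),(1,o)\}$. Every composite node reaches $S$, and the unmeasured nodes $(2,y),(2,o)$ can be matched to $(1,o),(2,o)$. So the composite pattern passes Lin's test. However, $S_2=\emptyset$ violates (ii$'$), and no Kronecker weights make the system observable.

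\textit{One link changes the complexity:} If $\mc{G}_1$ is a directed cycle of length at least two, minimum sensor placement is NP-hard by Theorem~\ref{thm_dich}. After adding one self-link, it takes polynomial time and the minimum is $\Phi(N)$. Periodicity alone does not decide the matter: $\mc{L}(g,\alpha)$ falls under Theorem~\ref{thm_dich}(a) exactly when $\alpha\ge g$.

\section{Concluding Remarks}\label{sec_con}
We have solved the design problem of~\cite{DK}, characterized the observing sets of non-resonant pairs, and classified the full S-rank factor networks by the complexity of sensor placement. Two questions remain. First, when both networks are S-rank-deficient, condition (ii) is a rank test and not a graph condition. If each $A_i$ has some free rows and is zero elsewhere, it asks whether given tensor products of generic vectors are independent. This is dual to generic bipartite rigidity~\cite{rigid}, for which we know of no general combinatorial description; see~\cite{tyomkyn} for recent work. Second, Theorem~\ref{thm_dich} does not classify the S-rank-deficient factor networks.

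\end{document}
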